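# Linear combinations of bilateral gamma random variables: sharp uniform bounds for approximation by $k$ terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a linear combination of arbitrarily many independent bilateral gamma (BG) random variables (r.v.s) can be approximated by a combination of $k$ BG r.v.s, in the worst case over all parameters. In the Kolmogorov distance, the worst-case error lies between $1/(2k+1)$ and $1/(2k)+O(k^{-3/2}\log k)$, and the lower bound is already forced by sums of $k+1$ gamma r.v.s. In the total variation distance, it equals $1$ for every $k$. For combinations of variance at most one, it is $\exp(-(\pi+o(1))\sqrt k)$ in the Wasserstein distance and $\exp(-(2\pi+o(1))\sqrt{rk/(r+2)})$ in the smooth Wasserstein distance of fixed order $r$.

## 1. Introduction

A long sum of independent gamma r.v.s is commonly replaced by a short one. Satterthwaite [18] used a single term with the correct mean and variance, and Bailly *et al.* [1] recently bounded the error of this choice in terms of the spread of the scales. Approximations with $k$ terms, based on Padé approximation or Gaussian quadrature, were developed by Furman, Hackmann, Kuznetsov and Miles [11, 12]; see also Laverny *et al.* [14]. Clark [8] proved that they converge geometrically in the Kolmogorov distance for the exit time of a Bessel process. These bounds depend on the target law. For quadratic polynomials in Gaussian r.v.s, De, Diakonikolas and Servedio [10] showed that a number of variables polynomial in $1/\varepsilon$ always suffices for accuracy $\varepsilon$.

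A BG r.v. is a difference of two independent gamma r.v.s, see Küchler and Tappe [13]. Barman and Vellaisamy [2] studied a linear combination $T_n$ of $n$ such r.v.s. They considered the Wasserstein distance $d_W$ between two combinations, and the smooth Wasserstein distance $d_3$ between $T_n$ and a single BG r.v. The natural way to improve the second approximation is to allow $k$ BG terms.

Here we determine how much can be gained in this way. Let $E_k(d)$ be the error of the best $k$-term approximation in a metric $d$, maximized over all $n$ and all $T_n$ of variance at most one. For the Kolmogorov and total variation distances, we prove that
$$\frac1{2k+1}\le E_k(d_K)\le\frac1{2k}+O\Big(\frac{\log k}{k^{3/2}}\Big),\qquad E_k(d_{TV})=1 .$$
These two metrics are scale invariant, so the variance restriction plays no role for them. Note that $1/(2k)$ is also the Kolmogorov error of the best approximation of a continuous law by $k$ point masses. Thus, in the worst case, $k$ BG terms are asymptotically no better than $k$ atoms, even when only one term has to be removed. For the Wasserstein distances, with $r$ fixed, we prove that
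$$\log E_k(d_W)\sim-\pi\sqrt k,\qquad \log E_k(d_r)\sim-2\pi\sqrt{\frac{rk}{r+2}} .$$
To our knowledge, no rate that is uniform in the number of terms, the weights and the shapes was known before, even for positive weights.

Several of our tools are classical. The Poisson series for gamma r.v.s is taken from Bondesson [5], and the domination of a sum with slowly varying tails by its largest term goes back to Darling [9]. The Wasserstein bounds use ideas from rational approximation: Zolotarev's functions [3], Newman's logarithmic integral [15], and a linearly tapered density of nodes [19]. The constant $1/2$ comes from a control argument (Lemma 3.4), in which the positive and the negative terms are chosen together.

Section 2 fixes the notation and lists the known results that we use. Section 3 gives four ways to shorten a group of terms, according to the size of its weights. The uniform upper and lower bounds are proved in Section 4.

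## 2. Preliminary results

### 2.1. Linear combinations

Let $G_p$ denote a gamma r.v. with shape $p$ and rate $1$, with $G_0=0$, and let $\xi,\xi_1,\xi_2,\dots$ be independent standard exponential r.v.s. A *combination* is a finite non-empty sum of independent *terms*,
$$T=\sum_j w_jG_{p_j},\qquad w_j\in\mathbb R\setminus\{0\},\quad p_j>0 .$$
The $w_j$ are its *weights* and $\sum_jp_j$ is its *total shape*. It is *positive* if all its weights are. Its characteristic function is $\phi_T=e^{\psi_T}$, where
$$\psi_T(z)=-\int\log(1-iwz)\,U(dw),\qquad U=\sum_jp_j\delta_{w_j}.\tag{2.1}$$

Let $\mathcal B_k$ be the class of combinations with at most $k$ positive and at most $k$ negative weights. The r.v.s $T_k$ of [2] are those with exactly $k$ of each sign. They are dense in $\mathcal B_k$ for every metric below, since terms with arbitrarily small weights may be added.

The letter $C$ denotes a constant that may change from line to line. It is absolute unless stated otherwise.

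### 2.2. Probability metrics

The metrics $d_K$, $d_{TV}$ and $d_W$ are the suprema of $|\mathbb Eh(X)-\mathbb Eh(Y)|$ over indicators of half-lines, indicators of Borel sets and $1$-Lipschitz functions, respectively. As in [2], $d_r$ is the supremum over functions with $\|h^{(j)}\|_\infty\le1$ for $0\le j\le r$, where $r\ge1$. Thus $d_r\le d_W$ and $d_r\le2d_{TV}$.

None of these metrics increases when the same independent r.v. is added to both arguments. Hence, when independent groups of terms are replaced one by one, the total error is at most the sum of the errors. We put
$$E_k(d)=\sup_{T:\ \operatorname{Var}T\le1}\ \inf_{T'\in\mathcal B_k}d(T,T'),$$
where $T$ runs over all combinations.

### 2.3. A Poisson representation

For a combination $T$, define
$$N_\pm(s)=\sum_{j:\ \pm w_j>0}p_j\mathbf 1\{s\ge-\log|w_j|\},$$
$$\Lambda(s)=\int_{-\infty}^s(N_++N_-)=\sum_jp_j(s+\log|w_j|)_+ .$$
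The functions $N_\pm$ are non-decreasing step functions that vanish near $-\infty$. Conversely, any non-zero pair of such functions defines a combination with one term for each jump.

Let $(S_i,\chi_i)$, with $S_1<S_2<\cdots$, be a Poisson process on $\mathbb R\times\{+1,-1\}$ with intensities $N_\pm(s)\,ds$, independent of the $\xi_i$. Then
$$T\overset d=\sum_{i\ge1}\chi_i\xi_ie^{-S_i}.\tag{2.2}$$
This follows from Campbell's formula, because $\int_{-\log w}^\infty\big((1-ize^{-s})^{-1}-1\big)ds=-\log(1-iwz)$ for $w>0$.

We write $F_\pm(s)=\mathbb P(S_1\le s,\ \chi_1=\pm1)$ and $m(s)=\mathbb P(S_1>s)$. Then
$$m=e^{-\Lambda}=1-F_+-F_-,\qquad F_\pm'=N_\pm m .\tag{2.3}$$
Objects attached to a second combination carry a tilde.

### 2.4. Some known results

Let $Q(X,\lambda)=\sup_x\mathbb P(x\le X\le x+\lambda)$. Fourier inversion for continuous laws and Esseen's concentration inequality (see [16, Chapter 1]) give
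$$d_K(X,Y)\le\frac1\pi\int_0^\infty|\phi_X-\phi_Y|\,\frac{dz}z,\qquad Q(X,\lambda)\le C\lambda\int_0^{1/\lambda}|\phi_X|\,dz .\tag{2.4}$$
Replacing an indicator by a piecewise linear function gives
$$d_K(X,Y)\le Q(X,\lambda)+d_W(X,Y)/\lambda .\tag{2.5}$$
We also use the following facts.

**(A)** If $g,g'\in L^2(\mathbb R)$, then $g$ is the Fourier transform of a function with $L^1$ norm at most $C(\|g\|_2+\|g'\|_2)$. This follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

**(B)** For $b>1$ and an integer $M\ge0$, there is a real rational function $B$, with numerator and denominator of degree at most $M$, such that $|B|=1$ on the imaginary axis and $B^2\le4\exp(-\pi^2M/\log(4b))$ on $[1,b]$. See [3, Corollary 3.2 and Theorem 3.3].

**(C)** If $\psi$ is the characteristic exponent of an infinitely divisible law, then $|\psi|^{1/2}$ is subadditive. See [4, Section 7].

## 3. Shortening a group of terms

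### 3.1. Small weights

**Lemma 3.1.** *Let $T$ be a positive combination with weights at most $\theta$, and let $\tilde T$ be the gamma r.v. with the same mean and variance. Then $d_W(T,\tilde T)\le4\theta$.*

*Proof.* Let $Z\sim\mathcal N(\mu,\sigma^2)$ have the same mean and variance as $T$. For a $1$-Lipschitz $h$, the Stein equation $\sigma^2f'(x)-(x-\mu)f(x)=h(x)-\mathbb Eh(Z)$ has a solution with $\|f''\|_\infty\le2/\sigma^2$, see [7, Lemma 2.4]. The identity $\mathbb E[G_pg(G_p)]=p\,\mathbb Eg(G_p+\xi)$ gives
$$\mathbb E[(T-\mu)f(T)]=\sum_jp_jw_j^2\,\mathbb Ef'(T+w_j\xi).$$
Hence $d_W(T,Z)\le2\sigma^{-2}\sum_jp_jw_j^3\le2\theta$. The weight of $\tilde T$ is $\sigma^2/\mu\le\theta$, so the same bound holds for $\tilde T$. ∎

### 3.2. Comparable weights

The constant in the next lemma does not depend on the total shape.

**Lemma 3.2.** *Fix $b>1$ and $r\ge1$. Let $T$ be a positive combination with weights in $[\theta,b\theta]$ and total shape $P$, and let $0<\delta\le1$. There is a combination $\tilde T$ with weights in $[\theta,b\theta]$, with the same total shape, mean and variance, and with at most*
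$$\pi^{-2}\log(4b)\log(1/\delta)+r+4$$
*terms, such that the following hold with $C=C(b,r)$.*

(i) $d_K(T,\tilde T)\le C\delta$.

(ii) $d_W(T,\tilde T)\le C\delta\min(P,1)\,\theta$ *and* $d_r(T,\tilde T)\le C\delta\min(P,1)\,\theta^r$.

(iii) *If $P\le1$, then* $d_{TV}(T,\tilde T)\le C\delta P$.

*Proof.* By scaling, take $\theta=1$. Put $M=\lceil\pi^{-2}\log(4b)\log(1/\delta)\rceil$ and $a=2r+6$. Let $B$ be given by (B), so that $B^2\le4\delta$ on $[1,b]$. Let $\Pi$ be the square of the denominator of $B$ in lowest terms; it is positive on $[1,b]$.

If $U$ has at most $M+r+3$ atoms, there is nothing to prove. Otherwise, Gaussian quadrature for the measure $U/\Pi$ gives a positive measure $\tilde U$ on $[1,b]$ with $M+r+3$ atoms such that
$$\int\frac f\Pi\,d(U-\tilde U)=0\quad\text{for all polynomials }f\text{ of degree at most }2M+a-1.\tag{3.1}$$
Let $\tilde T$ correspond to $\tilde U$. The moments of $U$ and $\tilde U$ of orders $0,\dots,a-1$ agree. In particular, so do the total shapes, means and variances of $T$ and $\tilde T$.

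Put $\Delta=\psi_T-\psi_{\tilde T}$. Let $z\ne0$ be real, $\zeta=1/(iz)$ and $l\in\{0,a\}$. The function
$$w\mapsto\frac{w^l\,\big(1-B(w)^2/B(\zeta)^2\big)}{1-iwz}$$
has the form $f/\Pi$ in (3.1). Using first the equality of moments and then (3.1), we get
$$\Delta'(z)=\frac{(iz)^l}{z}\int\frac{w^l\,d(U-\tilde U)}{1-iwz}=\frac{(iz)^l}{zB(\zeta)^2}\int\frac{w^lB(w)^2}{1-iwz}\,d(U-\tilde U).$$
Since $|B(\zeta)|=1$, it follows with $\rho=\min(|z|,1)$ that
$$|\Delta'(z)|\le C\delta P\min(|z|^{a-1},z^{-2}),\qquad|\Delta(z)|\le C\delta P\rho^a.\tag{3.2}$$
Both characteristic functions are bounded in modulus by $(1+z^2)^{-P/2}\le e^{-P\rho^2/4}$. Therefore $|\phi_T-\phi_{\tilde T}|\le|\Delta|\,(1+z^2)^{-P/2}$.

(i) By (2.4), $d_K(T,\tilde T)\le C\delta\int_0^\infty Pz(1+z^2)^{-P/2-1}dz=C\delta$.

(ii) Let $\mu=\mathbb ET$ and $g=e^{-i\mu z}(\phi_T-\phi_{\tilde T})$. Then $g'=(\psi_T'-i\mu)g+e^{-i\mu z}\Delta'\phi_{\tilde T}$ and $|\psi_T'-i\mu|\le2bP$. So
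$$|g|+|g'|\le C\delta P(1+P)\rho^{a-1}e^{-P\rho^2/4}\le C\delta\min(P,1)\rho^{r+1}.$$
Apply (A) to $g(z)/z^j$ for $j\in\{1,r\}$. It shows that the difference of the two laws is the $j$-th distributional derivative of a function with $L^1$ norm at most $C\delta\min(P,1)$. Hence
$$|\mathbb Eh(T)-\mathbb Eh(\tilde T)|\le C\delta\min(P,1)\|h^{(j)}\|_\infty$$
for $h\in C_c^\infty$. Rescaling contributes the factor $\theta^j$. Mollification and a cut-off extend the bound to the test functions of $d_W$ and $d_r$.

(iii) As the total shapes agree, $\Delta$ has the same limit $\Delta_\infty=-\int\log w\,d(U-\tilde U)$ at $+\infty$ and at $-\infty$. By (3.2) and (A), applied to $\Delta-\Delta_\infty$, the function $\Delta$ is the Fourier transform of a signed measure of norm at most $C\delta P$. Since $\phi_T=\phi_{\tilde T}e^\Delta$, we get $d_{TV}(T,\tilde T)\le e^{C\delta P}-1$, and (iii) follows. ∎

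### 3.3. Large weights

**Lemma 3.3.** *Let $D\ge2$ and $L,\delta>0$. Let $T$ be a positive combination with $1<\log w_j\le D$ and $\sum_jp_j\log w_j\le L$. There is a positive combination $\tilde T$ with the same total shape, with weights at most $e^D$, and with at most $C\big(\log D+\sqrt{L\log D/\delta}\big)$ terms, such that $d_K(T,\tilde T)\le\delta$.*

*Proof.* Put $v_j=\log w_j$. For $0\le i<\lceil\log_2D\rceil$, let $P_i$ be the total shape of the terms with $v_j\in(2^i,2^{i+1}]$. Then $\sum_i2^iP_i\le L$.

Let $n_i=\lceil(2^iP_i/\delta)^{1/2}\rceil$. Order the terms of the $i$-th block by $v_j$. Cut them into at most $2n_i$ consecutive groups, each of total shape at most $P_i/n_i$ and of $v$-diameter at most $2^i/n_i$. A term may be split between groups, as shapes add under convolution. Replace each group by one term with the same total shape, whose $v$ is the shape-weighted mean of the group. The bound on the number of terms follows from the Cauchy–Schwarz inequality.

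A group contributes to $\Lambda(s)-\tilde\Lambda(s)$ only if $-s$ lies strictly between its smallest and largest $v_j$. It then contributes at most $2^iP_i/n_i^2\le\delta$ in modulus. These intervals are disjoint, so $|\Lambda-\tilde\Lambda|\le\delta$.

In (2.2), take $S_i=\Lambda^{-1}(\Gamma_i)$ and $\tilde S_i=\tilde\Lambda^{-1}(\Gamma_i)$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit Poisson process on $(0,\infty)$. On the event $\{\Gamma_1>\delta\}$ we have $\tilde S_i\ge\Lambda^{-1}(\Gamma_i-\delta)$ for all $i$. Given this event, $(\Gamma_i-\delta)$ is again a unit Poisson process. Therefore
$$\mathbb P(\tilde T\le x)\ge e^{-\delta}\,\mathbb P(T\le x)\ge\mathbb P(T\le x)-\delta .$$
The same holds with $T$ and $\tilde T$ interchanged. ∎

### 3.4. Weights of unbounded range

When the total shape is very small, the first point of the series (2.2) dominates. We first approximate the law of this point. The two signs interact through $m$ in (2.3), so they are treated simultaneously.

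**Lemma 3.4.** *Let $A$ be a combination with all $|w_j|>1$, and let $P_\pm$ be the total shapes of its positive and negative terms. For every $\gamma>0$ there is a combination $\tilde A$ with all $|\tilde w_j|\ge1$, with the same $P_\pm$, and with at most*
$$\frac{1-m(0)}{2\gamma}+6\Lambda(0)+6$$
*terms, such that $|\tilde F_\pm(s)-F_\pm(s)|\le\gamma$ for all $s\le0$.*

*Proof.* Let $t_0=-\max_j\log|w_j|<0$. Put $\tilde N_\pm=0$ on $(-\infty,t_0)$ and $\tilde N_\pm=P_\pm$ on $[0,\infty)$. On $[t_0,0)$ we construct $\tilde N_\pm$ forward in time, together with the solution of
$$e_\pm'=\tilde N_\pm\,(m-e_\pm-[e_\mp])-N_\pm m,\qquad e_\pm(t_0)=0.\tag{3.3}$$
Here $[x]$ is the point of $[-\gamma,\gamma]$ nearest to $x$. We describe the rule for the sign $+$. The same rule runs at the same time for the sign $-$.

*The rule.* The function $\tilde N_+$ changes only at update times, the first of which is $t_0$. At an update time $t$, let $c$ be the largest number in $[0,P_+]$ for which the solution of
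$$y'=c\,(m+\gamma-y)-N_+m,\qquad y(t)=e_+(t),\tag{3.4}$$
satisfies $y\le\gamma$ on $[t,0]$. The value $c=0$ qualifies, and the largest value exists by continuity. Set $\tilde N_+=c$ until the next update.

If $c=P_+$, put $t^*=0$. If $c<P_+$, maximality forces $y$ to reach $\gamma$, and we let $t^*\in(t,0]$ be the first time it does. The left derivative of $y$ at $t^*$ is $(c-N_+(t^*-))\,m(t^*)$, and it is non-negative. Since $N_+$ is non-decreasing, in both cases
$$c\ge N_+\quad\text{on }[t,t^*).\tag{3.5}$$
The next update time $t'$ is the first time in $[t^*,0)$ at which $e_+=-\gamma$, if there is one.

*The error bound.* Until the next update, $(y-e_+)'\ge-c(y-e_+)$. Hence $e_+\le y\le\gamma$. On $[t,t^*)$, (3.5) gives $(e_++\gamma)'\ge-c(e_++\gamma)$, so $e_+\ge-\gamma$ there. After $t^*$, this lower bound holds by the definition of $t'$.

On $[t,t^*]$ we thus have $y\ge-\gamma$, and so
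$$y'\le c\,(m+2\gamma).\tag{3.6}$$
As $y$ rises by at least $\gamma$ between two updates, there are finitely many updates. Since $e_+(t')\le y(t')$, the value $c$ still qualifies at $t'$. So $\tilde N_+$ is non-decreasing.

The same holds for the sign $-$. Therefore $\tilde N_\pm$ define a combination $\tilde A$, and $|e_\pm|\le\gamma$ throughout. The truncation in (3.3) is then inactive, so $F_\pm+e_\pm$ solve the linear system (2.3) of $\tilde A$. Hence $e_\pm=\tilde F_\pm-F_\pm$.

*The number of terms.* Let $t<t'$ be consecutive update times for the sign $+$, with $t\ne t_0$. Then $e_+(t)=e_+(t')=-\gamma$. So $F_+$ and $\tilde F_+$ have the same increment $u$ over $[t,t']$. Put $m_1=m(t')$. We claim that
$$1\le\frac u{2\gamma}+3\log\Big(1+\frac u{m_1}\Big).\tag{3.7}$$
This is clear if $u\ge m_1/2$, so let $u<m_1/2$. On $[t,t']$ we have $e_+\le u-\gamma$, $e_-\le\gamma$ and $m\ge m_1$. Hence
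$$\tilde m\ge m-u\ge\frac{m_1-u}{m_1+2\gamma}\,(m+2\gamma).$$
The function $y$ rises by $2\gamma$ on $[t,t^*]$. By (3.6),
$$u\ge\int_t^{t^*}c\,\tilde m\ge2\gamma\,\frac{m_1-u}{m_1+2\gamma}.$$
This rearranges to $1\le u/(2\gamma)+2u/m_1$. Since $2x\le3\log(1+x)$ on $[0,1/2]$, we get (3.7).

Finally $m(t)\ge m_1+u$, so the logarithm in (3.7) is at most $\Lambda(t')-\Lambda(t)$. Summing (3.7), we find at most $F_+(0)/(2\gamma)+3\Lambda(0)$ such pairs $(t,t')$. The number of jumps of $\tilde N_+$ exceeds the number of pairs by at most $3$. Adding the bounds for the two signs proves the lemma. ∎

Next we pass from the first point to the whole sum.

**Proposition 3.5.** *Let $A$, $\tilde A$ and $\gamma$ be as in Lemma 3.4, and suppose that $P_++P_-\le\eta\le1/2$. Let $W,\tilde W$ be independent of $A,\tilde A$, with $\mathbb E|W|,\mathbb E|\tilde W|\le1/\eta$. Then*
$$d_K(A+W,\tilde A+\tilde W)\le\gamma+(m(0)+2\gamma)\,d_K(W,\tilde W)+C\eta\log(1/\eta).$$

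*Proof.* Put $\tau=2\log(1/\eta)$. By (2.2), we may write $A+W=\chi_1e^{-S_1}(\xi_1+R)$, where
$$R=\chi_1e^{S_1}\Big(W+\sum_{i\ge2}\chi_i\xi_ie^{-S_i}\Big).$$
The total intensity is at most $\eta$. Hence $S_1$ has density at most $\eta$, and on $\{S_1\le-\tau\}$ we have $\mathbb E(|R|\mid S_1)\le e^{S_1}/\eta+\eta\le2\eta$. Also, $\xi_1$ is independent of $(R,S_1)$ and has density at most $1$. Together with Markov's inequality, this gives
$$\mathbb P\big(S_1<0,\ \xi_1+R\notin[\eta,1/\eta]\big)\le\eta\tau+5\eta .$$

If $\xi_1+R\in[\eta,1/\eta]$, the events $\{A+W\le x\}$ and $\{\chi_1e^{-S_1}\le x\}$ can differ only when $x\neq0$ and $|S_1+\log|x||\le\tau/2$. This has probability at most $\eta\tau$.

Given $S_1\ge0$, the r.v. $A$ has the law of $A_0=G_{P_+}-G_{P_-}$, with independent terms. Let $H$ and $\tilde H$ be the distribution functions of $A_0+W$ and $A_0+\tilde W$. For $x\le0$ and $s=-\log\max(|x|,1)$, we have shown that
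$$\mathbb P(A+W\le x)=F_-(s)+m(0)H(x)+O(\eta\tau).$$
The same argument applies to $\tilde A+\tilde W$. Since $\tilde m=m-e_+-e_-$, the two distribution functions differ at $x$ by $O(\eta\tau)$ plus
$$\big[(1-H(x))e_-(s)-H(x)e_+(0)\big]+\tilde m(0)\big[\tilde H(x)-H(x)\big]+H(x)\big[e_-(s)-e_-(0)\big].$$

In modulus, the first part is at most $\gamma$, and the second is at most $(m(0)+2\gamma)\,d_K(W,\tilde W)$. For the third, note that $|e_-(s)-e_-(0)|\le\min(1,\eta|s|)$. If $|s|\le\tau$, this is at most $\eta\tau$. If $|s|>\tau$, then $x<-\eta^{-2}$, and $H(x)\le2\eta$ by Markov's inequality.

The case $x>0$ follows by changing all signs. ∎

## 4. Uniform approximation of linear combinations of BG random variables

### 4.1. An upper bound in the Kolmogorov distance

Our first theorem makes no assumption on the target. Its approximant has $k$ gamma terms in total, and so belongs to $\mathcal B_k$.

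**Theorem 4.1.** *For every combination $T$ and every $k\ge2$, there is a combination $\tilde T$ with at most $k$ terms such that*
$$d_K(T,\tilde T)\le\frac1{2k}+\frac{C\log k}{k^{3/2}} .$$
*If $T$ is positive, then $\tilde T$ can be taken positive.*

*Proof.* Let $n$ be a large integer, and put $\varepsilon=1/(2n)$, $L=\log(1/\varepsilon^2)$ and $D=\varepsilon^{-3}$. We construct an approximant with at most $n+C\sqrt n\log n$ terms and with error at most $\varepsilon+C\varepsilon^2$. The theorem then follows for large $k$ by taking $n=\lfloor k-C\sqrt k\log k\rfloor$. For bounded $k$ it follows by enlarging $C$.

The function $|\phi_T|$ decreases continuously from $1$ to $0$ on $[0,\infty)$. So we may rescale $T$ to have $|\phi_T(1)|=\varepsilon^2$, that is, $\sum_jp_j\log(1+w_j^2)=2L$. This and (2.4) give
$$\sum_{|w_j|>1}p_j\log|w_j|\le L,\qquad\sum_{|w_j|\le e}p_jw_j^2\le8L,\qquad Q(T,\varepsilon^2)\le C\varepsilon^2.\tag{4.1}$$
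In the first three steps the two signs are treated separately.

*Step 1: $|w_j|<\varepsilon^4$.* Lemma 3.1 replaces these terms by at most two, with Wasserstein error at most $8\varepsilon^4$. By (2.5) with $\lambda=\varepsilon^2$, the law of the whole sum changes by at most $C\varepsilon^2$ in $d_K$. Write the new sum as $A+W$, where $A$ consists of the terms with $|w_j|>e^D$.

*Step 2: $\varepsilon^4\le|w_j|\le e$.* Split these terms into $O(L)$ blocks, and apply Lemma 3.2(i) to each with $b=e$, $r=1$ and $\delta=\varepsilon^2$. This leaves $O(L^2)$ terms. The error is at most $CL\varepsilon^2\le\varepsilon/2$.

*Step 3: $e<|w_j|\le e^D$.* Apply Lemma 3.3 with $\delta=\varepsilon/4$ to each sign. This leaves $O(L/\sqrt\varepsilon)$ terms.

Steps 2 and 3 turn $W$ into a sum $\tilde W$ of $O(\sqrt n\log n)$ terms with $d_K(W,\tilde W)\le\varepsilon$. If $A$ has no terms, the construction is complete.

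*Step 4: $|w_j|>e^D$.* Let $\mu$ be the mean of the sum of the terms with $|w_j|\le e$. Steps 1 and 2 preserve the mean and variance of this sum. The terms in Step 3 have total shape at most $L$, before and after the replacement. By (4.1),
$$\mathbb E|W-\mu|\le2Le^D,\qquad\mathbb E|\tilde W-\mu|\le2Le^D .$$
Again by (4.1), the combination $e^{-D}A$ has total shape at most $\eta=L\varepsilon^3$, and its function $\Lambda$ satisfies $0<\Lambda(0)\le L$. Also $2L\le1/\eta$ for large $n$.

Apply Lemma 3.4 and Proposition 3.5 to $e^{-D}A$, $e^{-D}(W-\mu)$ and $e^{-D}(\tilde W-\mu)$, with $\gamma=(1-m(0))\varepsilon$. After scaling back, we obtain $\tilde A$ with at most $n+6L+6$ terms such that
$$d_K(A+W,\tilde A+\tilde W)\le(1-m(0))\varepsilon+(m(0)+2\varepsilon)\varepsilon+CL^2\varepsilon^3\le\varepsilon+C\varepsilon^2 .$$
Take $\tilde T=\tilde A+\tilde W$. If $T$ is positive, no step creates a negative weight. ∎

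**Remark 4.2.** Suppose that all shapes are at least $p_*>0$, as for Gaussian quadratic forms. Then (4.1) gives $\log|w_j|\le L/p_*$, and Step 2 can be applied to all weights with $|w_j|\ge\varepsilon^4$. This yields error $O(Le^{-L})$ with $O(L^2)$ terms. Hence $d_K(T,\tilde T)\le Ce^{-c\sqrt k}$, with $c,C>0$ depending only on $p_*$. For large $k$, the examples below must therefore have small shapes.

### 4.2. Lower bounds in the Kolmogorov and total variation distances

We now show that the constant $1/2$ in Theorem 4.1 cannot be improved. For $\nu\ge1$, let
$$\ell_\nu(x)=\min\{1,\ \nu^{-1}\log\log\max(x,e)\},\qquad x\in\mathbb R .$$
This function is continuous and non-decreasing, and
$$0\le\ell_\nu(Kx)-\ell_\nu(x)\le\nu^{-1}\log K\qquad(K\ge1).\tag{4.2}$$
On this scale, each positive term can produce only one atom away from $0$.

**Lemma 4.3.** *Fix $k$, and let $V_\nu\in\mathcal B_k$ be arbitrary. As $\nu\to\infty$, every weak limit point of the laws of $\ell_\nu(V_\nu)$ is carried by $0$ and at most $k$ other points.*

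*Proof.* For $p\le1$ we have $1/\Gamma(p)\le2p$. So the density $f_p(u)=e^{pu-e^u}/\Gamma(p)$ of $\log G_p$ satisfies
$$f_p(u)\le2\quad(u\in\mathbb R),\qquad f_p(u)\le1/|u|\quad(u<0).\tag{4.3}$$
Split $V=V_\nu$ into *pieces*. Each term of shape at most $1$ is a piece, and the sum $W$ of the other terms, if there are any, is one more piece. At most $k$ pieces can take positive values.

We first rule out cancellation. Let $X$ be a term of shape at most $1$, and let $0<c\le1/2$. If $|V|<c|X|$, then
$$\frac{|V-X|}{1+c}<|X|<\frac{|V-X|}{1-c}.$$
By independence and (4.3), this has probability at most $2\log\frac{1+c}{1-c}\le5c$. So, outside an event of probability $10kc$, every piece, including $W$, has modulus at most $(1+2k/c)|V|$. If moreover $V>0$, the largest piece $Y$ satisfies $V/k\le Y\le(1+2k/c)V$. If $V\le0$, then $\ell_\nu(V)=0$.

By (4.2), and since $c$ is arbitrary, it remains to prove the following. For each piece $Y$ that can be positive, there is a number $y_\nu$ such that the distance from $\ell_\nu(Y)$ to $\{0,y_\nu\}$ tends to $0$ in probability.

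Let first $Y=wG_p$ with $w>0$ and $p\le1$. Take $y_\nu=\ell_\nu(w)$ and fix $\beta>0$. By (4.2),
$$\mathbb P(\ell_\nu(Y)>y_\nu+\beta)\le\mathbb P(G_p>e^{\beta\nu})\le e^{-\beta\nu}.$$
If $0<\ell_\nu(Y)<y_\nu-\beta$, then $1<\log Y<e^{-\beta\nu}\log w$. This implies
$$-\log w<\log G_p<-(1-e^{-\beta\nu})\log w .$$
By (4.3), this event has probability at most $-\log(1-e^{-\beta\nu})$, which tends to $0$.

Let now $Y=W$, with mean $\mu$ and variance $\sigma^2$, and put $\theta=\max(|\mu|,\sigma)$. All shapes in $W$ exceed $1$, so Bernoulli's inequality gives $|\phi_W(z)|\le(1+\sigma^2z^2)^{-1/2}$. By (2.4), $Q(W,c\sigma)\to0$ as $c\to0$, uniformly in the parameters.

If $\sigma\ge\sqrt c\,\theta$, then $\mathbb P(|W|\le c\theta)\le Q(W,2\sqrt c\,\sigma)$. Otherwise $\theta=|\mu|$, and Chebyshev's inequality bounds this probability by $c/(1-c)^2$. Also $\mathbb EW^2\le2\theta^2$. Thus $\log(|W|/\theta)$ is tight, uniformly in the parameters. By (4.2), we may take $y_\nu=\ell_\nu(\theta)$. ∎

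**Theorem 4.4.** *Let $k\ge1$ and $\varepsilon>0$.*

(i) *There is a positive combination $T$ with $k+1$ terms such that*
$$d_K(T,T')\ge\frac1{2k+1}-\varepsilon\quad\text{for all }T'\in\mathcal B_k .$$

(ii) *For every $n>k$, there is a positive combination $T$ with $n$ terms such that*
$$d_{TV}(T,T')\ge1-\frac kn-\varepsilon\quad\text{for all }T'\in\mathcal B_k .$$

*Proof.* Let $\pi_1,\dots,\pi_n>0$ have sum $1$. Put $c_0=0$ and $c_i=\pi_1+\dots+\pi_i$, and let $\lambda_i=\log(c_i/c_{i-1})$ for $i\ge2$. Define $T^{(\nu)}=\sum_{i=1}^nw_iG_{p_i}$ by
$$w_i=\exp(e^{\nu i/n}),\qquad p_1=1,\qquad p_i=\lambda_ie^{-\nu i/n}\quad(i\ge2).$$
As $p\to0$, $-p\log G_p$ converges in law to $\xi$. So, for $i\ge2$, $e^{-\nu i/n}\log(w_iG_{p_i})$ converges in law to $1-\xi/\lambda_i$. Hence the limit law of $\ell_\nu(w_iG_{p_i})$ has mass $c_{i-1}/c_i$ at $0$ and the remaining mass at $i/n$. This is also true for $i=1$.

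By (4.2), $\ell_\nu(T^{(\nu)})$ differs from $\max_i\ell_\nu(w_iG_{p_i})$ by at most $\nu^{-1}\log n$. Since $\prod_{i>j}c_{i-1}/c_i=c_j$, the law of $\ell_\nu(T^{(\nu)})$ converges to
$$\alpha=\sum_{i=1}^n\pi_i\delta_{i/n}.$$

Let $d$ be $d_K$ or $d_{TV}$. Applying $\ell_\nu$ to both arguments does not increase $d$, and $d$ is lower semicontinuous under weak convergence. Choosing nearly optimal approximants and passing to a subsequence, we get from Lemma 4.3
$$\liminf_{\nu\to\infty}\ \inf_{T'\in\mathcal B_k}d(T^{(\nu)},T')\ge\inf_{\alpha'}d(\alpha,\alpha').$$
Here $\alpha'$ runs over the laws on $[0,1]$ carried by $0$ and at most $k$ other points.

(i) Take $n=k+1$ and $(\pi_i)=(2,\dots,2,1)/(2k+1)$. If $\alpha'$ has no atom at some $i/n$ with $1\le i\le k$, the difference of the distribution functions jumps by $2/(2k+1)$ there. Otherwise $\alpha'$ is carried by $[0,k/n]$, and the difference at $k/n$ is $1/(2k+1)$. In both cases $d_K(\alpha,\alpha')\ge1/(2k+1)$.

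(ii) Take $\pi_i=1/n$. Then $\alpha'$ misses at least $n-k$ atoms of $\alpha$, so $d_{TV}(\alpha,\alpha')\ge1-k/n$. ∎

**Corollary 4.5.** *For every $k\ge1$,*
$$\frac1{2k+1}\le E_k(d_K)\le\frac1{2k}+\frac{C\log(k+1)}{k^{3/2}},\qquad E_k(d_{TV})=1 .$$
*The Kolmogorov upper bound also holds when the target is any non-degenerate weak limit of combinations.*

*Proof.* Both metrics are scale invariant, so the first assertion follows from Theorems 4.1 and 4.4. A non-degenerate weak limit of combinations is self-decomposable, and hence continuous [17, Theorem 27.13]. The convergence therefore holds in $d_K$, and the upper bound passes to the limit. ∎

The last assertion covers all non-degenerate generalized gamma convolutions, such as the log-normal and Pareto laws, see [6].

### 4.3. The Wasserstein distances

To treat both metrics at once, put $(q,r)=(1,1)$ if $d=d_W$, and $q=2$ if $d=d_r$. Define $\kappa>0$ by
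$$\frac{\pi^2}{\kappa^2}=\frac12\Big(\frac1q+\frac1r\Big).\tag{4.4}$$
Thus $\kappa=\pi$ for $d_W$, and $\kappa=2\pi\sqrt{r/(r+2)}$ for $d_r$. In this subsection, constants may depend on $r$.

**Theorem 4.6.** *Let $d$ be $d_W$, or $d_r$ with $r$ fixed. As $k\to\infty$, the worst-case error over combinations of variance at most one satisfies*
$$k^{-C}e^{-\kappa\sqrt k}\le E_k(d)\le e^{-(\kappa-o(1))\sqrt k}.$$

*Proof. Upper bound.* Fix $b>1$, on which constants may also depend. Let $\operatorname{Var}T\le1$ and let $L$ be large.

Delete the terms with $|w_j|>e^L$. The error is at most the sum of $p_j|w_j|$ over these terms, which is at most $e^{-L}$. (If nothing is left, use one term with an arbitrarily small weight.) Replace the terms with $|w_j|<e^{-L}$ by one term of each sign, using Lemma 3.1.

Split the other terms of each sign into $O(L)$ blocks $|w_j|\in[\theta,b\theta)$, where $\theta=b^i$. Apply Lemma 3.2 to each block with
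$$\delta_i=\min\{1,\ e^{-L}\max(\theta^q,\theta^{-r})\}.$$
If $\theta<1$, the error is at most $C\delta_i\theta^r$, by part (ii). If $\theta\ge1$, then $P\le\theta^{-2}$. The error is then at most $C\delta_i\theta^{-q}$, by part (ii) for $d_W$ and by part (iii) for $d_r$. So the total error is at most $CLe^{-L}$.

By (4.4), the number of terms of each sign is at most
$$\frac{\log(4b)}{\pi^2}\sum_{i\in\mathbb Z}\big(L-\max(qi,-ri)\log b\big)_++CL\le\frac{\log(4b)}{\log b}\cdot\frac{L^2}{\kappa^2}+CL .$$
Hence $\limsup_k k^{-1/2}\log E_k(d)\le-\kappa\,(\log b/\log(4b))^{1/2}$. Now let $b\to\infty$.

*Lower bound.* For large $L$, let $U$ be the image under $w=e^v$ of the measure
$$L^{-2}\min(1,e^{-2v})\,\mathbf 1\{|v|\le L\}\,dv .$$
Let $X$ have the exponent (2.1) with this $U$. Both the mass of $U$ and $\operatorname{Var}X$ are at most $2/L$. Rounding $w$ down to a fine grid shows that $X$ is a $d_W$-limit of combinations of variance at most $1$. Therefore
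$$E_k(d)\ge\inf_{T'\in\mathcal B_k}d(X,T').$$

Suppose that $T'\in\mathcal B_k$ satisfies $d(X,T')\le e^{-L-8}$. We first bound $\Delta=\psi_X-\psi_{T'}$. Put $\omega(z)=\max(|z|^{2-q},|z|^r)$ and $Z=e^{L/r}$. The test functions $x\mapsto\cos(zx+t)/\omega(z)$ give
$$|\phi_X(z)-\phi_{T'}(z)|\le e^{-L-8}\omega(z).$$

For $|z|\le Z$ we have $|\log(1-iwz)|\le3L$ on the support of $U$, and so $|\psi_X(z)|\le6$. On this interval, therefore, $|\phi_{T'}/\phi_X-1|\le e^{-L-2}\omega(z)\le e^{-2}$. Since $\Delta$ is continuous and $\Delta(0)=0$, we get $|\Delta(z)|\le e^{-L}\omega(z)\le1$ and $|\psi_{T'}(z)|\le7$ for $|z|\le Z$.

For $|z|>Z$, fact (C) then gives $|\Delta(z)|\le52(z/Z)^2$, while $e^{-L}\omega(z)\ge|z|/Z$. So, for all real $z$ and all $\theta\ge1/Z$,
$$|\Delta(z)|\le52\,e^{-L}\omega(z)\Big(1+\frac{|z|}Z\Big)\le52\,e^{-L}\omega(1/\theta)\,(1+\theta|z|)^{r+1}.\tag{4.5}$$

Next we test against a function that annihilates all terms of $T'$. Let $c_j$ be the positive weights of $T'$, of which there are at most $k$. Put
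$$B(w)=\prod_j\frac{w-c_j}{w+c_j},\qquad g(w)=B(w)^2\Big(\frac w{w+\theta}\Big)^{r+2},$$
$$f(z)=g\Big(\frac1{iz}\Big)=(1+i\theta z)^{-r-2}\prod_j\Big(\frac{1-ic_jz}{1+ic_jz}\Big)^2 .$$
The function $f$ has no poles in the closed lower half-plane. By the residue theorem,
$$\int_{\mathbb R}\frac{iw}{1-iwz}\,f(z)\,dz=\begin{cases}2\pi i\,g(w),&w>0,\\0,&w<0.\end{cases}$$
This vanishes at every weight of $T'$, positive or negative. Hence
$$2\pi i\int g\,dU=\int_{\mathbb R}\Delta'f\,dz=-\int_{\mathbb R}\Delta f'\,dz .$$
Logarithmic differentiation of $f$ gives
$$(1+\theta|z|)^{r+1}|f'(z)|\le C\Big(\frac{\theta}{1+\theta^2z^2}+\sum_j\frac{c_j}{1+c_j^2z^2}\Big),$$
and the right side has integral at most $Ck$. By (4.5), $\int g\,dU\le Cke^{-L}\omega(1/\theta)$.

Take $\theta=e^l$, where $l$ is an integer with $-L/r\le l\le L/q-1$. Since $g\ge0$ on $(0,\infty)$, we may restrict the integral to $[e^l,e^{l+1}]$. This gives
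$$\int_l^{l+1}B(e^v)^2\,dv\le CkL^2\exp\big(-L+\max(ql,-rl)\big).$$
By Jensen's inequality, the logarithm of the right side bounds $\int_l^{l+1}\log B(e^v)^2\,dv$ from above.

On the other hand, $\log B(e^v)^2\le0$. Its integral over $\mathbb R$ is at least $-\pi^2k$, because $\int_{\mathbb R}\log\tanh^2(v/2)\,dv=-\pi^2$. Summing over $l$ and using (4.4), we obtain
$$-\pi^2k\le-\frac{\pi^2L^2}{\kappa^2}+CL\log(kL).$$
This fails for $L=\kappa\sqrt k+C_1\log k$, when $C_1$ is a large constant and $k$ is large. For this $L$ no such $T'$ exists, and so $E_k(d)\ge e^{-L-8}$. ∎

**Remark 4.7.** (i) For the metric $d_3$ used in [2], the constant is $\kappa=2\pi\sqrt{3/5}$.

(ii) We have not used the one-term bound of [2, Theorem 4.6], which does not hold as stated. In the notation of [2], take $n=2$, unit weights, $\alpha_j=\beta_j=2$, $p_j=q_j=1$ and the target $BG(\sqrt2,1,\sqrt2,1)$. The hypothesis $g_n>h_n$ holds and the bound equals zero. However, the two characteristic functions are $(1+z^2/4)^{-2}$ and $(1+z^2/2)^{-1}$.

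(iii) We do not know whether $E_k(d_K)=1/(2k+1)$ for every $k$.
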